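# Tight Bounds on the Size of Automata for Gaussian Arbiter PUFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganji, Tajik and Seifert base their PAC-learning attack on arbiter PUFs on a deterministic finite automaton (DFA) with $O(n^2\rho^2)$ states. Here $n$ is the number of stages, and $\rho$ is the ratio of the delay deviation to the arbiter precision. We determine the true size of such automata up to constant factors. Our results hold with probability $1-o(1)$ over independent Gaussian delays, for $\Omega(1)\le\rho\le n^{O(1)}$. Let $\ell=\ln n/\ln\ln n$. The smallest DFA that is correct on every non-metastable challenge has $\Theta(\rho n^3/\ell)$ states. For error $\varepsilon$ under a worst-case distribution on these challenges, $\Theta(\rho n^{5/2}\sqrt{\ln(1/\varepsilon)/\ell})$ states are necessary and sufficient, provided that $e^{-n/\ln^3n}\le\varepsilon\le1/\ln^2n$. Thus the dependence on $\rho$ can be made linear, whereas the claimed dependence on $n$ is unattainable. We obtain matching bounds for XOR arbiter PUFs with any fixed number of chains as well. The factor $\ell$ is saved by simultaneous Diophantine approximation of the delays, and an entropy argument shows that no automaton saves more.

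**Keywords:** Arbiter PUF, Deterministic Finite Automata, PAC Learning, Lower Bounds, Diophantine Approximation

## 1 Introduction

An arbiter Physically Unclonable Function (PUF) sends two signals through $n$ switching stages and reports which one arrives first. Manufacturing variations make the delays random, with standard deviation $\omega$. The arbiter resolves only differences above a precision $\gamma$. We call a challenge *stable* if its delay difference exceeds $\gamma$ in absolute value, and we put $\rho=\omega/\gamma$.

Ganji, Tajik and Seifert [8] proposed to exploit this finite precision. They map all accumulated delays to integers between $0$ and $M=\lceil6\sqrt n\rho\rceil$, obtain a DFA with $O(nM^2)$ states, and apply Angluin's algorithm [2]. Their bounds on time and on challenge-response pairs are derived from this number of states. They also indicate an extension to the XOR of a constant number of chains.

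However, the arbiter acts only once, whereas an automaton has to round again and again. It is not obvious that these rounding errors must accumulate. The states need not form a grid, they may be adapted to the delays, and one state may serve several stages. Counting pairwise distinguishable prefixes does not settle the matter, because there are only $O(n\rho)$ of them of each length.

We determine how much accumulation is unavoidable. Throughout, the delays are independent Gaussians, $\Omega(1)\le\rho\le n^{O(1)}$, and $\ell=\ln n/\ln\ln n$. With probability $1-o(1)$, we obtain the following.

**The size of an exact representation.** The smallest DFA that is correct on all stable challenges has $\Theta(\rho n^3/\ell)$ states. Hence $O(nM^2)$ states suffice only if $\rho=\Omega(n/\ell)$. For a fixed technology, where $\rho$ is constant, that bound is too small by a factor of order $n/\ell$.

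**The size of a PAC hypothesis.** For $e^{-n/\ln^3n}\le\varepsilon\le1/\ln^2n$, the number of states needed for error $\varepsilon$ under a worst-case distribution on stable challenges is $\Theta(\rho n^{5/2}\sqrt{\ln(1/\varepsilon)/\ell})$. In particular, if $\rho\le\sqrt{n/\ln n}$, no distribution-free learner reaches error $1/\ln^2n$ with a DFA of size $O(nM^2)$, whatever its running time and queries.

**XOR arbiter PUFs.** For a fixed number $k$ of chains, the two sizes are $\Theta(n(\rho n^2/\ell)^k)$ and $\Theta(n(\rho n^{3/2}\sqrt{\ln(1/\varepsilon)/\ell})^k)$.

**An optimal discretization.** Our upper bounds improve on the usual deterministic and randomized rounding by factors $\ell$ and $\sqrt\ell$ per chain. A block of $c\ell$ delays typically lies close to a common grid of the required fineness. For a large constant $C$, a block of $C\ell$ delays does not, and this forces every small automaton to lose accuracy.

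Section 5 compares these results with earlier work on branching programs.

## 2 Notation and preliminaries

We fix integers $k,a\ge1$ and assume $1/a\le\rho\le n^a$. The letters $c,C$ denote positive constants that depend only on $k$ and $a$ and may change from line to line. The same dependence is allowed in asymptotic notation, and $n$ is always sufficiently large. We write $|\cdot|$ for the Euclidean norm and $\|y\|$ for the distance from $y\in\mathbb R$ to $\mathbb Z$. A *unit cube* is any translate of $[0,1]^d$.

### 2.1 Arbiter PUFs

Stage $i$ of a chain has four delays $\beta_{i,1},\dots,\beta_{i,4}$. All delays are independent and distributed as $\mathcal N(\mu,\omega^2)$. Starting from $\Delta_0=0$, the delay difference satisfies

$$\Delta_i=\begin{cases}\Delta_{i-1}+\beta_{i,1}-\beta_{i,2}&\text{if }c[i]=0,\\-\Delta_{i-1}+\beta_{i,3}-\beta_{i,4}&\text{if }c[i]=1.\end{cases}$$

We use the standard linear form of this model, cf. [9]. Put $x_0=1$, $x_i=(-1)^{c[1]+\dots+c[i]}$ and $s_i^\pm=\frac12((\beta_{i,1}-\beta_{i,2})\pm(\beta_{i,3}-\beta_{i,4}))$. The $s_i^\pm$ are independent $\mathcal N(0,\omega^2)$ variables, and

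$$x_i\Delta_i=x_{i-1}\Delta_{i-1}+x_is_i^++x_{i-1}s_i^-.$$

Set $w_0=s_1^-$, $w_n=s_n^+$, and $w_i=s_i^++s_{i+1}^-$ otherwise.

A $k$-XOR arbiter PUF applies one challenge to $k$ independent chains and XORs their responses. We collect their weights into vectors $w_i\in\mathbb R^k$ and define

$$S_t=w_0+\sum_{i=1}^tx_iw_i.$$

The final delay differences are the coordinates of $x_nS_n$. A challenge is *stable* if all of them exceed $\gamma$ in absolute value. Up to a fixed encoding, its response is then $x_n^k\prod_j\operatorname{sgn}S_{n,j}$.

We choose units so that $2\omega^2=1$. Then $w_1,\dots,w_{n-1}$ are independent standard Gaussian vectors, and $n^{-a}/2\le\gamma\le a$.

### 2.2 DFAs as PAC Hypotheses

For a given PUF, let $N(\varepsilon)$ be the least $N$ such that, for every distribution on stable challenges, some DFA with at most $N$ states has error at most $\varepsilon$. Thus $N(0)$ is the size of the smallest DFA that is correct on all stable challenges.

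The DFA reads the challenge in stage order. We require nothing on metastable challenges or on strings of other lengths, so our lower bounds hold under every convention for those inputs.

A DFA reading $c[1]\cdots c[n]$ can be converted into one reading $x_1\cdots x_n$, and conversely, by storing the latest $x_i$. This at most doubles its size, so we let all automata read $x$. The transition function is $\delta$, and $V_t$ is the state after $t$ symbols.

### 2.3 Probabilistic Tools

We use the following standard inequalities.

* **Freedman [7].** If a martingale starts at $0$, has increments bounded by $1$, and has conditional variances summing to at most $v$, then its final absolute value is at least $u$ with probability at most $2e^{-u^2/(2v+2u)}$.
* **Esseen**, see [16]. A random vector $Y\in\mathbb R^J$ lies in a given unit cube with probability at most $C_J\int_{|\xi|\le1}|\mathbb Ee^{\mathrm i\xi\cdot Y}|\,d\xi$.
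* **Maximal inequality.** A nonnegative supermartingale with initial mean $\varphi$ ever exceeds $\zeta$ with probability at most $\varphi/\zeta$.
* **Paley–Zygmund.** For independent uniform signs, $\Pr[\sum\pm d_i\ge\frac12(\sum d_i^2)^{1/2}]\ge3/32>e^{-3}$.
* **Relative entropy.** For densities $p,q$, we have $\mathrm{KL}(p\,\|\,q)\ge\int(\sqrt p-\sqrt q)^2$.

## 3 Representing Arbiter PUFs by Small DFAs

### 3.1 Discretization on Changing Grids

Consider one chain, so that the $w_i$ are scalars. Put $L_0=\lfloor\ell/100\rfloor$. Split $1,\dots,n$ into $B=\lceil n/L_0\rceil$ consecutive blocks, all but possibly the last of length $L_0$. Let $b(i)$ be the block containing $i$.

Replacing weights by a simultaneous Diophantine approximation is a classical idea [6]. Here we need denominators in a prescribed range.

**Lemma 1.** *With probability $1-o(1)$, for every power of two $Q\in[n^{0.45},n^{a+2}]$ there are $q_1,\dots,q_B\in[Q,2Q]$ with $\sum_{i=1}^n\|q_{b(i)}w_i\|\le2B$.*

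*Proof.* Fix $Q$ and a block other than the last. Let $R=L_0^3$ and

$$f(y)=\cos^{2R}(\pi y)=\sum_{|u|\le R}f_ue^{2\pi\mathrm iuy}.$$

The coefficients are nonnegative and sum to $1$, and $f_0$ is the largest. Hence $f_0^{L_0}\ge L_0^{-4L_0}\ge n^{-0.04}$.

Put $G=\lfloor Q^{1/3}\rfloor$. For $1\le j\le G$, let $\nu_j=Q+jG$, and let $F_j$ be the product of $f(\nu_jw_i)$ over the block. If $j\ne j'$, and $u,u'\in[-R,R]$ are integers that are not both zero, then

$$|u\nu_j+u'\nu_{j'}|\ge G.$$

Indeed, for $u+u'=0$ the left side is a nonzero multiple of $G$. Otherwise it is at least $Q-2RG^2$.

Since $\mathbb Ee^{2\pi\mathrm iyw_i}=e^{-2\pi^2y^2}$, we obtain

$$\mathbb EF_j\ge f_0^{L_0},\qquad\mathbb EF_jF_{j'}\le(f_0^2+e^{-G})^{L_0}\le f_0^{2L_0}+L_0e^{-G}.$$

So the average of the $F_j$ has variance at most $2/G$. By Chebyshev's inequality, some $F_j$ is at least $L_0^{-4L_0}/2$, except with probability $O(n^{-0.07})$. For this $j$, the bound $\cos^2(\pi y)\le e^{-\pi^2\|y\|^2}$ gives

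$$\pi^2R\sum_i\|\nu_jw_i\|^2\le4L_0\ln L_0+1.$$

By Cauchy–Schwarz, $\sum_i\|\nu_jw_i\|\le1$. We assign the denominator $\nu_j$ to the block.

By Markov's inequality and a union bound over the $O(\ln n)$ values of $Q$, with probability $1-o(1)$ this fails for at most $B/L_0$ blocks for each $Q$. To these blocks and to the last one we assign $Q$. The total is at most $B+B/2+L_0\le2B$. ∎

### 3.2 Building the DFA

**Theorem 1.** *Fix $k,a$ and let $1/a\le\rho\le n^a$. With probability $1-o(1)$, a Gaussian $k$-XOR arbiter PUF satisfies*

$$N(0)\le Cn\left(\frac{\rho n^2}{\ell}\right)^k,\qquad N(\varepsilon)\le Cn\left(\rho n^{3/2}\sqrt{\frac{\ln(1/\varepsilon)}{\ell}}\right)^k$$

*for all $\varepsilon\in[e^{-n/\ln^3n},1/\ln^2n]$.*

*Proof.* Apply Lemma 1 to each chain. The DFA stores a step counter, the last symbol, and one register per chain, initialized to $w_0$. At the start of block $b$, the register is rounded to the grid $q_b^{-1}\mathbb Z$. On reading $x_i$, the DFA adds $x_i\tilde w_i$, where $\tilde w_i$ is $w_i$ rounded to the same grid. At the end, it computes the response from the signs of the registers.

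Every rounding is to an adjacent grid point. With probability $1-o(1)$ we have $\sum|w_i|=O(n)$, so a register takes $O(nQ)$ values at each step. The DFA therefore has $O(n(nQ)^k)$ states. It is correct on a stable challenge whenever each final register has error at most $\gamma$.

If we round to the nearest point, the error is at most $3B/Q$. Taking for $Q$ the least power of two above $3B/\gamma$ proves the first bound.

For the second bound, round $y$ to $\lfloor q_by+U\rfloor/q_b$, using an independent uniform $U\in[0,1)$ for each weight and each block start. Fix a challenge. The successive errors, multiplied by $Q$, are martingale differences bounded by $1$. Their conditional variances are at most $1$ at a block start and at most $\|q_{b(i)}w_i\|$ at weight $i$. These sum to at most $3B$. Hence the final error exceeds $\gamma$ with probability at most

$$2\exp\left(-\frac{(\gamma Q)^2}{6B+2\gamma Q}\right).$$

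Let $Q$ be the least power of two above $C\sqrt{B\ln(1/\varepsilon)}/\gamma$. Since $\ln(1/\varepsilon)\le B$, the probability is at most $\varepsilon/k$ for large $C$. For any distribution on stable challenges, some fixed choice of the variables $U$ thus gives error at most $\varepsilon$. ∎

## 4 Lower Bounds for Arbitrary DFAs

We now show that this construction is optimal.

**Theorem 2.** *Fix $k,a$ and let $1/a\le\rho\le n^a$. With probability $1-o(1)$, a Gaussian $k$-XOR arbiter PUF admits a distribution $D$ on stable challenges with the following properties.*

1. *Every DFA with error $0$ under $D$ has at least $cn(\rho n^2/\ell)^k$ states.*
2. *For every $\varepsilon\in[e^{-n/\ln^3n},1/\ln^2n]$, every DFA with error at most $\varepsilon$ under $D$ has at least $cn(\rho n^{3/2}\sqrt{\ln(1/\varepsilon)/\ell})^k$ states.*

Under $D$, the state of an accurate DFA must determine $S_t$ to within $O(\gamma)$. A DFA with fewer than $cn(n/\tau)^k$ states can place its estimates only at an average spacing of order at least $\tau$. We show that this costs an error of order $\tau$ in every $O(\ell)$ stages. Finally, we make these errors add up by exchanging substrings that connect the same two states.

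### 4.1 Properties of Typical Delays

Put $\Xi=n^{a+4}$, $h=\lfloor\sqrt n\rfloor$, $J=5(1+k(a+3))$ and $\kappa=1/(22k)$. Let $L=\lceil C_1\ell\rceil$ for a sufficiently large constant $C_1$. From now on, a *block* is an interval of $L$ indices in $[1,n-1]$.

**Lemma 2.** *With probability $1-o(1)$, the following statements hold.*

* **(a)** *All $|w_i|\le\ln n$. For every interval $I\subseteq[1,n-1]$ with $|I|\ge\sqrt n$ and every unit vector $\xi$, we have $\sum_I|w_i|\le2k|I|$ and $\sum_I|\xi\cdot w_i|\ge|I|/2$.*
* **(b)** *For every block $I$ and all $|\xi|\le\Xi$, we have $\sum_I\sin^2(\xi\cdot w_i)\ge\min(1,|\xi|^2)$.*
* **(c)** *For every interval $I\subseteq[1,n-1]$ with $|I|\ge n/5$, each $y\in[-\kappa n,\kappa n]^k$ is within distance $\gamma$ of a signed sum $\sum_Ix_iw_i$.*
* **(d)** *For all distinct times $s_1,\dots,s_J\in[0,n/2]$ and uniform $y\in\{\pm1\}^h$, the vector $(\sum_{i\le h}y_iw_{s_j+i,1})_{j\le J}$ lies in any given unit cube with probability at most $Ch^{-J/2}$.*

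Part (c) is a random subset-sum statement of the kind proved by Lueker [12]. We include a proof of the form we need.

*Proof.* (a) Use Gaussian concentration, the value $\mathbb E|\xi\cdot w_i|=\sqrt{2/\pi}$, and a union bound over the intervals and a $1/(20k)$-net of the sphere.

(b) Let $g_i(\xi)=\sin(\xi\cdot w_i)/\min(1,|\xi|)$. Summing the Gaussian density near the multiples of $\pi$ gives $\Pr[|g_i(\xi)|\le u]\le Cu$, uniformly in $\xi\ne0$. If $\sum_Ig_i^2\le4$, then at least half of the terms are at most $8/L$. For fixed $\xi$ and $I$, this has probability at most

$$2^L(C/\sqrt L)^{L/2}\le n^{-C_1/5}.$$

Given (a), each $g_i$ is $O(\Xi\ln^2n)$-Lipschitz in the polar coordinates of $\xi$. Take a net of mesh $1/(n\Xi)$ in these coordinates. Its size is polynomial in $n$, with exponent independent of $C_1$. For large $C_1$, a union bound gives $(\sum_Ig_i^2)^{1/2}>2$ at all net points and for all blocks. Hence this norm is at least $1$ everywhere.

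(c) Split $I$ into intervals $I_1,I_2$ of length at least $n/11$. By (a), the convex set $\{\sum_{I_1}\lambda_iw_i:|\lambda_i|\le1\}$ contains the ball of radius $n/22$, and so contains $y$. An extreme point of the polytope of representations of $y$ has at most $k$ coefficients different from $\pm1$. Rounding these leaves a residual $z$ with $|z|\le k\ln n$.

Let $Z$ be the uniformly signed sum over $I_2$, and let $s=\gamma/n$. The density at $z$ of $Z$ plus an independent $\mathcal N(0,s^2\mathrm{Id})$ vector is

$$(2\pi)^{-k}\int\cos(\xi\cdot z)\prod_{i\in I_2}\cos(\xi\cdot w_i)\,e^{-s^2|\xi|^2/2}\,d\xi.$$

The integrand is positive for $|\xi|\le n^{-1/4}$ and at least $1/2$ for $|\xi|\le1/n$. By (b), its absolute value is at most $e^{-c\sqrt n/L}$ for $n^{-1/4}\le|\xi|\le\Xi$. The remaining integral is superpolynomially small because $s\Xi\ge n^2$. So the density is at least $cn^{-k}$. If no value of $Z$ were within $\gamma$ of $z$, it would be at most $s^{-k}e^{-n^2/2}$, a contradiction.

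(d) Put $z_i=(w_{s_j+i,1})_{j\le J}$. Each $z_i$ shares a variable with fewer than $J^2$ others. We can therefore select at least $h/J^2$ of them that are independent standard Gaussian vectors. With probability $1-e^{-ch}$, each standard basis vector has $ch$ of these within distance $1/(2\sqrt J)$.

For $|\xi|\le1$, consider a largest coordinate of $\xi$. It gives $ch$ indices with $|\xi|/(2\sqrt J)\le|\xi\cdot z_i|\le3/2$. Hence $\prod_i|\cos(\xi\cdot z_i)|\le e^{-ch|\xi|^2}$. Esseen's inequality and a union bound over at most $n^J$ tuples finish the proof. ∎

We now fix delays with these properties. All further probabilities are over challenges and auxiliary randomness.

### 4.2 A Hard Distribution of Challenges

Put $r=\lceil\ln^2n\rceil$ and $m=\lfloor cn/(rL)\rfloor$, and define

$$t_0=\lfloor n/4\rfloor,\qquad t_1=t_0+(mr+1)L,\qquad t_2=t_1+h.$$

By Lemma 2(a), we can take the constant in $m$ so small that $t_2\le n/2$ and $\sum_{t_0<i\le t_2}|w_i|\le\kappa n/8$.

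To sample from $D$, first choose a uniform integer point of $[-\kappa n/16,\kappa n/16]^k$. Use Lemma 2(c) to select $x_1,\dots,x_{t_0}$ with $S_{t_0}$ within $\gamma$ of this point. Then choose $x_{t_0+1},\dots,x_{t_2}$ independently and uniformly. For $t_0\le t\le t_2$ and every unit cube $W$, this gives

$$|S_t|_\infty\le\kappa n/4,\qquad\Pr[S_t\in W]\le Cn^{-k}.\tag{1}$$

The remaining symbols perform a *test* $(j,\theta)$, where $j\le k$, $\theta\in10\gamma\mathbb Z$ and $|\theta|\le\kappa n/2$. For each test, Lemma 2(c) lets us fix a suffix with $x_n=1$ whose signed sum is within $\gamma$ of the vector with $-\theta$ in coordinate $j$ and $\kappa n/2$ elsewhere.

Call the test *clear* if $|S_{t_2,j}-\theta|>2\gamma$. In that case the challenge is stable, and its response reveals the sign of $S_{t_2,j}-\theta$. For each $j$, at most one test is not clear.

Consider binary search for $S_{t_2,j}$ among the thresholds. If all clear tests are answered correctly, there are at most two possible runs. In either run, the midpoint of the final interval is within $7\gamma$ of $S_{t_2,j}$. Let $\mathcal T$ be the set of clear tests occurring in these runs, over all $j$. Then $1\le|\mathcal T|\le C\ln n$. We complete the challenge with the suffix of a uniform element of $\mathcal T$. This defines $D$.

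**Lemma 3.** *Suppose a DFA has error at most $\varepsilon\le1/\ln^2n$ under $D$. Then there are maps $\hat S_t$ from its states to $\mathbb R^k$ such that, for $t_0\le t\le t_2$,*

$$\Pr\big[|S_t-\hat S_t(V_t)|_\infty>7\gamma\big]\le\eta:=C\sqrt\varepsilon.\tag{2}$$

*Proof.* Define $\hat S_{t_2}(v)$ by running the binary searches with the answers that the DFA gives from state $v$. The result is within $7\gamma$ unless some test in $\mathcal T$ is answered incorrectly. That has probability at most $C\varepsilon\ln n\le C\sqrt\varepsilon$.

For $t<t_2$, the string $y=x_{t+1}\cdots x_{t_2}$ is independent of the past. Fix a value of $y$ for which the failure probability is at most its average. Let $\hat S_t(v)$ be $\hat S_{t_2}(\delta(v,y))$ minus the signed sum of $y$. ∎

We say that *decoding fails at $t$* when the event in (2) occurs.

### 4.3 The Cost of Rounding

Let $n^{-a-2}\le\tau\le n^{-1/3}$. Call a finite subset of $\mathbb R^k$ *$\tau$-sparse* if every unit cube contains at most $c_0\tau^{-k}$ of its points. Here $c_0$ is a sufficiently small constant.

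The next lemma applies to any way of keeping a random walk on sparse sets. Its proof uses the continuity of smoothed entropy under transport, as in Polyanskiy and Wu [15], and the growth of entropy under convolution, a principle familiar from work such as [11].

**Lemma 4.** *Let $X_0=0$ and $X_b=X_{b-1}+Z_b+E_b$ for $1\le b\le r$, where all variables take finitely many values. Suppose that $Z_b$ is the uniformly signed sum over a block and is independent of $X_{b-1}$. If there are $\tau$-sparse sets $P_b$ with*

$$\frac1r\sum_{b=0}^{r-1}\Pr[X_b\notin P_b]\le\frac1{10},$$

*then $\sum_b\mathbb E|E_b|\ge cr\tau$.*

*Proof.* Let $\Lambda$ be independent noise with density proportional to $e^{-|y|/\tau}$. Write $p_X$ for the density of $X+\Lambda$ and $H(X)$ for its differential entropy. The function $\ln p_X$ is $(1/\tau)$-Lipschitz. Gibbs' inequality therefore gives, for any jointly distributed $X$ and $E$,

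$$H(X+E)\le-\mathbb E\ln p_X(X+E+\Lambda)\le H(X)+\mathbb E|E|/\tau.\tag{3}$$

The same holds with $X$ and $X+E$ exchanged.

Next, let $X=X_{b-1}$, $Z=Z_b$ and $f=\sqrt{p_X}$. With the unitary Fourier transform,

$$\begin{aligned}H(X+Z)-H(X)&=\mathbb E_Z\,\mathrm{KL}\big(p_X(\cdot-Z)\,\|\,p_{X+Z}\big)\\&\ge\mathbb E_Z\big\|f(\cdot-Z)-\sqrt{p_{X+Z}}\big\|_2^2\\&\ge\int|\hat f(\xi)|^2\Big(1-\prod_i\cos^2(\xi\cdot w_i)\Big)d\xi.\end{aligned}$$

The product runs over the block. The last step holds because the final integral is the variance of the $L^2$-valued variable $f(\cdot-Z)$.

By Lemma 2(b), the factor in parentheses is at least $\frac12\min(1,|\xi|^2)$ for $|\xi|\le\Xi$. Also $\|\nabla f\|_2\le1/(2\tau)$, so $\int_{|\xi|>\Xi}|\hat f|^2=o(1)$. For $y\in[0,1]^k$ we have $|1-e^{\mathrm i\xi\cdot y}|^2\le4k\min(1,|\xi|^2)$. Consequently,

$$H(X+Z)-H(X)\ge\frac1{8k}\|f-f(\cdot-y)\|_2^2-o(1).\tag{4}$$

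For at least half of the indices $b$, we have $\Pr[X\in P_{b-1}]\ge4/5$. For such an index, let $W$ be the $C\tau$-neighbourhood of $P_{b-1}$, with $C$ so large that $\Pr[X+\Lambda\in W]\ge3/4$. For small $c_0$, the set $W$ occupies at most a quarter of every unit cube. Averaging over $y\in[0,1]^k$ gives a $y$ with $\Pr[X+\Lambda+y\in W]\le1/4$. Restricting to $W$, we get

$$\|f-f(\cdot-y)\|_2\ge\sqrt{3/4}-1/2.$$

By (4), adding $Z_b$ gains entropy at least $c$ for these indices. For the others, the gain is nonnegative.

Put $\mathcal E=\sum_b\mathbb E|E_b|/\tau$. Applying (3) at each step, and then to the total error, gives

$$H(0)+cr-\mathcal E\le H(X_r)\le H\Big(\sum_bZ_b\Big)+\mathcal E.$$

We have $H(0)=k\ln\tau+O(1)\ge-C\ln n$. Since $|\sum_bZ_b|\le n$, also $H(\sum_bZ_b)\le C\ln n$. As $r\ge\ln^2n$, it follows that $\mathcal E\ge cr$. ∎

### 4.4 Small DFAs Give Sparse Estimates

A *segment* consists of $r$ consecutive blocks in $(t_0,t_1]$. Its *history* is the string of all preceding symbols. Given the history, let $Z_b$ be the signed sum of its $b$-th block, and let $Y_b=Z_1+\dots+Z_b$. Let $U_b$ be the state after $b$ of its blocks.

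Call the history *thin* if, for every choice of maps $z_b$ from states to $\mathbb R^k$, there are $\tau$-sparse sets $P_b$ such that, conditionally on the history,

$$\frac1r\sum_{b=0}^{r-1}\Pr\big[z_b(U_b)\notin P_b\ \text{ and }\ |z_b(U_b)-Y_b|_\infty\le14\gamma\big]\le\frac1{20}.\tag{5}$$

**Lemma 5.** *There is a constant $c_2>0$ with the following property. Suppose a DFA has $N\le c_2n(n/\tau)^k$ states and error at most $1/\ln^2n$ under $D$. Then there are $m$ consecutive segments among which the expected number with a thin history is at least $m/2$.*

*Proof.* We first limit the reuse of states. For $t_0\le t\le t_1$, call $(t,v)$ *reliable* if $\Pr[V_t=v]>0$ and, given $V_t=v$, decoding fails at $t$ or $t+h$ with probability at most $1/(2J)$. By (2), the pair $(t,V_t)$ is unreliable with probability at most $4J\eta$.

If $(t,v)$ is reliable, then all but a $1/(2J)$ fraction of the strings $y\in\{\pm1\}^h$ satisfy

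$$\Big|\sum_{i\le h}y_iw_{t+i}-\hat S_{t+h}(\delta(v,y))+\hat S_t(v)\Big|_\infty\le14\gamma.$$

Suppose that $v$ is reliable at $J$ different times. For at least half of all $y$, the vector in Lemma 2(d) then lies in one of $N$ cubes of side $28\gamma$, indexed by $\delta(v,y)$. Thus $1/2\le CNn^{-J/4}$. This is impossible, since $N\le n^{J/5}$. So if $N_t$ denotes the number of reliable pairs at time $t$, then $\sum_tN_t\le JN$.

Partition $\mathbb R^k$ into half-open unit tiles, and put $K=c_1\tau^{-k}$. A tile is *crowded* at time $t$ if it contains $\hat S_t(v)$ for more than $K$ reliable pairs $(t,v)$. Call a reliable pair *light* if its estimate lies in an uncrowded tile. Let $G_t$ be the event that $(t,V_t)$ is light and decoding succeeds at $t$. There are at most $N_t/K$ crowded tiles, so (1) gives

$$\Pr[G_t^c]\le C\eta+\frac{CN_t}{Kn^k}.$$

Choose an offset $o\in\{0,\dots,L-1\}$ such that the sum of $N_t$ over the times $t=t_0+o+iL$, $0\le i<mr$, is at most $JN/L$. Start the $m$ segments after time $t_0+o$. Since $mrL\ge cn$, the average of $\Pr[G_t^c]$ over these times is at most $C\eta+Cc_2/c_1$. This is at most $1/40$ if $c_2$ is small in terms of $c_1$.

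By Markov's inequality, for at least $m/2$ segments in expectation, the history makes the conditional average of $\Pr[G_t^c]$ over the segment's block starts at most $1/20$. We show that such a history is thin.

Let $s$ be its length and let $t=s+bL$. Given $z_b$, define

$$P_b=\{z_b(v):(t,v)\text{ is light and }|z_b(v)+S_s-\hat S_t(v)|_\infty\le21\gamma\}.$$

Each unit cube contains at most $CK$ points of $P_b$, so $P_b$ is $\tau$-sparse for small $c_1$. The event in (5) cannot occur together with $G_t$, which proves (5). ∎

### 4.5 Exact Representations

*Proof of Theorem 2, part 1.* Put $\tau=C_2\gamma L/n$ for a large constant $C_2$. Suppose that a DFA with error $0$ has at most $c_2n(n/\tau)^k$ states. Then decoding never fails. Take the segments of Lemma 5.

Fix a segment and its history. Let $z_b(v)$ be the coordinatewise minimum of $Y_b$ over all inputs with $U_b=v$. This labelling of states follows [1, 17]. Put $X_b=z_b(U_b)$ and $E_b=X_b-X_{b-1}-Z_b$.

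Every coordinate of $E_b$ is nonpositive, because a minimizing input for $U_{b-1}$ can be extended by the actual $b$-th block. Hence

$$|Y_r-X_r|_1=\sum_b|E_b|_1\ge\sum_b|E_b|.$$

By (2), we always have $|X_b-Y_b|_\infty\le14\gamma$. For a thin history, (5) and Lemma 4 therefore give $\mathbb E|Y_r-X_r|_1\ge cr\tau$. Summing over the segments $p$,

$$\mathbb E\sum_{p=1}^m|Y_r^{(p)}-X_r^{(p)}|_1\ge cmr\tau.$$

On the other hand, fix an input and a coordinate $j$. Replace each segment by a string that connects the same two states and minimizes coordinate $j$ of its signed sum. The new prefix has positive probability and reaches the same state after the last segment. By (2), coordinate $j$ has decreased by at most $14\gamma$. Thus the sum inside the expectation never exceeds $14k\gamma$.

Since $mr\tau\ge cC_2\gamma$, this is a contradiction for large $C_2$. The DFA therefore has more than $c_2n(n/\tau)^k\ge cn(\rho n^2/\ell)^k$ states. ∎

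### 4.6 Approximate Representations

When errors are allowed, a minimum may be attained by an exceptional input. We therefore replace it by a robust centre. Put $g=\tau\sqrt r$.

**Lemma 6.** *Assume $g\le\gamma$, and fix a segment with a thin history. Let $Y'$ be a conditionally independent copy of $Y_r$ given $U_r$. Then $\Pr[|Y_r-Y'|\ge cg]\ge c$.*

*Proof.* Let $\psi(y)=1-e^{-|y|^2/g^2}$. For a finitely supported $Y$, let $F(z)=\mathbb E\psi(Y-z)$, and let $z^*$ minimize $F$. There is a constant $\zeta\in(0,1/4)$ such that

$$F(z^*)\le\zeta\quad\Longrightarrow\quad F(z)-F(z^*)\ge\zeta\min(1,|z-z^*|^2/g^2)\quad\text{for all }z.\tag{6}$$

To see this, scale to $g=1$. Choose $s\in(0,1)$ such that $\nabla^2\psi\succeq\mathrm{Id}$ on the ball of radius $2s$, and put $\psi_0=1-e^{-s^2/4}$. Markov's inequality gives $\Pr[|Y-z^*|>s/2]\le\zeta/\psi_0$. The Hessian of $\psi$ is bounded. So for small $\zeta$ we have $\nabla^2F\succeq\mathrm{Id}/2$ on $|z-z^*|\le s$, which gives (6) there. Outside this ball, $F(z)\ge\psi_0-\zeta\ge2\zeta$. This proves (6).

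Define $F_{b,v}(z)=\mathbb E[\psi(Y_b-z)\mid U_b=v]$, with minimizer $z_b(v)$. Note that $z_0(U_0)=0$. Put

$$\Phi_b=\min F_{b,U_b},\qquad e_b=z_b(U_b)-z_{b-1}(U_{b-1})-Z_b,\qquad\varphi=\mathbb E\Phi_r.$$

The symbols of block $b$ are independent of $(Y_{b-1},U_{b-1})$. Conditioning on these symbols and on $U_{b-1}$ gives

$$\Phi_b=\mathbb E\big[F_{b-1,U_{b-1}}(z_{b-1}(U_{b-1})+e_b)\,\big|\,U_b\big]\ge\mathbb E[\Phi_{b-1}\mid U_b].\tag{7}$$

Since $(U_b)$ is a Markov chain, the reversed sequence $\Phi_r,\dots,\Phi_0$ is a nonnegative supermartingale. Hence $\Pr[\max_b\Phi_b>\zeta]\le\varphi/\zeta$. Applying (6) to the equality in (7), taking expectations and summing, we also obtain

$$\sum_b\mathbb E\big[\min(1,|e_b|^2/g^2)\,\mathbf 1_{\Phi_{b-1}\le\zeta}\big]\le\varphi/\zeta.\tag{8}$$

Let $E_b=e_b$ if $\Phi_{b-1}\le\zeta$ and $|e_b|\le g$, and let $E_b=0$ otherwise. Put $X_b=\sum_{i\le b}(Z_i+E_i)$, which depends only on the first $b$ blocks. By the last two estimates, with probability at least $1-2\varphi/\zeta$ we have $X_b=z_b(U_b)$ for all $b$. Moreover,

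$$\Pr[|Y_b-z_b(U_b)|>g]\le2\mathbb E\Phi_b\le2\varphi.$$

Suppose that $\varphi\le\zeta/80$. For the sets in (5), the average of $\Pr[X_b\notin P_b]$ is then at most $1/20+2\varphi/\zeta+2\varphi\le1/10$. Lemma 4, Cauchy–Schwarz and (8) give

$$cr\tau\le\sum_b\mathbb E|E_b|\le g\sqrt{r\varphi/\zeta}=r\tau\sqrt{\varphi/\zeta}.$$

Thus $\varphi\ge c$ in every case. By the minimality of $z_r$, we have $\mathbb E\psi(Y_r-Y')\ge\varphi$. The lemma follows because $\psi(y)\le\min(1,|y|^2/g^2)$. ∎

*Proof of Theorem 2, part 2.* For a large constant $C_3$, put

$$\tau=C_3\gamma\sqrt{\frac{L}{n\ln(1/\varepsilon)}}.$$

This lies in the range of Section 4.3, and $g\le\gamma$. Suppose that a DFA with error at most $\varepsilon$ has at most $c_2n(n/\tau)^k$ states. Take the segments of Lemma 5.

Sample an input up to the end of the last segment. For each segment $p$, independently sample a second string, uniformly among those connecting the same two states. Let $d_p$ be the difference of the two signed sums. By Lemmas 5 and 6, the expected number of $p$ with $|d_p|\ge cg$ is at least $cm$. Hence, with probability at least $c$, there is a coordinate $j$ such that $|d_{p,j}|\ge cg$ for at least $cm$ segments. Call this event $\mathcal G$.

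Now toss a fair coin for each segment, to distribute its two strings between two inputs $x'$ and $x''$. Both inputs keep the original symbols before the first segment. Given those symbols and the states at the segment boundaries, all $2m$ strings are independent, and the two strings of a segment have the same law. Therefore $x'$ and $x''$ each have the original distribution. They reach the same state, and their sums differ by $\sum_p\pm d_p$ with independent uniform signs. By (2),

$$\Pr\Big[\Big|\sum_p\pm d_p\Big|_\infty>14\gamma\Big]\le C\sqrt\varepsilon.\tag{9}$$

We bound this tail from below by the usual grouping argument, cf. [14]. Let $q=\lfloor\ln(1/\varepsilon)/12\rfloor$. Our range of $\varepsilon$ ensures that $1\le q=o(m)$. On $\mathcal G$, split the large terms of coordinate $j$ into $q$ groups, each of size at least $cm/q$.

By Paley–Zygmund, each group independently contributes at least $cg\sqrt{m/q}$ with probability at least $e^{-3}$. The remaining terms have a nonnegative sum with probability at least $1/2$. Thus, with overall probability at least $ce^{-3q}\ge c\varepsilon^{1/4}$,

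$$\Big|\sum_p\pm d_p\Big|_\infty\ge cg\sqrt{mq}\ge c\tau\sqrt{\frac{n\ln(1/\varepsilon)}L}=cC_3\gamma.$$

For large $C_3$ this contradicts (9), since $\varepsilon\le1/\ln^2n$ tends to $0$. So the DFA has more than $c_2n(n/\tau)^k$ states, which is the stated bound. ∎

## 5 Practical Considerations and Earlier Work

In the notation of [8], Theorems 1 and 2 give $N(0)=\Theta(Mn^{5/2}/\ell)$ for a single chain. Three effects separate this from $O(nM^2)$. First, only the difference of the two delays needs to be stored, which saves a factor $M$. Second, arbitrary challenge distributions can spread this difference over a range of order $n\omega$, which costs a factor $\sqrt n$. Third, accumulated rounding costs a factor $n/\ell$.

The first two effects alone would give $O(n^2\rho)$ states, within the bound of [8]. It is the third that contradicts it. The qualitative assertion that stable responses have a polynomial-size DFA remains true in our parameter range.

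Rounding to a single grid gives $O(\rho n^3)$ states. Randomized rounding, as used by Dyer [5] for knapsack counting, gives $O(\rho n^{5/2}\sqrt{\ln(1/\varepsilon)})$. Our theorems identify the exact factors by which these two constructions can be improved for Gaussian delays.

Meka and Zuckerman [13] and Gopalan, Klivans and Meka [10] approximate halfspaces by read-once branching programs without a margin assumption. Their upper bounds concern the uniform distribution or distributions generated in small space.

The closest lower bounds known to us concern unweighted counting. Braverman, Garg and Woodruff [3] and Braverman, Garg and Zamir [4] prove polynomial width bounds for the coin problem. Wang [17], using the interval labels of Ajtai et al. [1], proves that deterministic counting with additive error $n/3$ requires width $\Omega(n)$, and also treats several counters. An exact unweighted counter has $O(n^2)$ states in total, so bounds for that problem cannot contradict [8]. Theorem 2 concerns the finer scales created by real weights, and it also covers automata that reuse states across stages.

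Our results are asymptotic, and the factor $\ell$ promises no saving at sizes such as $n=128$. Nor do they imply that arbiter PUFs are secure, since a single chain remains learnable as a halfspace. They limit those attacks that output an explicit DFA.

## 6 Conclusion

For Gaussian arbiter PUFs with a fixed number of chains and $\Omega(1)\le\rho\le n^{O(1)}$, we have determined the optimal DFA size up to constant factors. This covers exact representation on stable challenges, and distribution-free approximation with $e^{-n/\ln^3n}\le\varepsilon\le1/\ln^2n$. In both cases, an optimal automaton changes its grid every $\Theta(\ln n/\ln\ln n)$ stages. Tight bounds for constant $\varepsilon$, and for a growing number of chains, are not established here.
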